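\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\hG}{\hat\Gamma}
\newcommand{\EO}{\mathit{EO}}

\title{Optimal Transfer of Machine Learning Fairness across Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{How many examples from a new population does it take to carry a fairness guarantee over to it?}
Schumann et al.\ bounded unfairness in a target domain by unfairness in a source domain plus divergence, approximation and VC-dimension terms. We show that their VC term can be replaced by $\sqrt{2\log(1/\delta)/m}$ for every hypothesis class. We then give a bound for $k$ sources that has no approximation term and holds for all linear combinations of the sources at once. Its population form is exact for randomized classifiers over a symmetric class, and its remainder $\sqrt{k\log(n/k)/n}$ for $n$ target examples is optimal, logarithm included.

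We also determine the cost of learning a classifier that is fair on the target. If the sources explain the target's fairness gaps up to an unknown error $\rho$, the optimal loss in fairness tolerance, for $k\ge2$ and fixed confidence, is
$2\rho+\Theta\big(\sqrt{(k/n)\log(2+\rho\sqrt{n/k})}\big)$.
The complexity of the class is paid for entirely by source data.
\end{abstract}

\section{Introduction}

A classifier is often made fair on one population and then used on another. As a running example, take a lender who predicts income brackets and wants nearly equal false positive rates for two groups. The lender has many records from the regions it already serves. From a new region it has only a few records that include the sensitive attribute.

Schumann et al.~\cite{schumann} cast this as domain adaptation. They proved that target unfairness is at most source unfairness plus an additive correction. Three common situations call for a stronger result.

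\textbf{The target sample is small:} Their correction contains a term of order $\sqrt{d\log m/m}$, for VC dimension $d$ and sample size $m$. By the time this term is small, the target sample suffices to measure the fairness of every classifier directly.

\textbf{The attribute is a proxy:} A noisy sensitive attribute can shrink all fairness gaps by one unknown factor. The source then determines the target gaps up to a single number, but no small additive correction is valid.

\textbf{There are several sources:} A new region may be far from each old region and close to a combination of them. The combination has to be chosen from the data.

We address all three, with the following contributions:
\begin{enumerate}
\item \textbf{Theoretical Bounds:} We prove transfer bounds for equal opportunity and equalized odds whose remainders do not depend on the hypothesis class (Theorems~\ref{thm:eop} and~\ref{thm:eo}). Theorem~\ref{thm:tight} shows that the equal opportunity bound is tight in three senses.
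\item \textbf{Modeling for Fairness Transfer:} We give a learner that is fair on the target however misleading the sources are. Its need for target data depends on the number of sources and not on the class (Theorem~\ref{thm:learn}).
\item \textbf{Matching Lower Bounds:} We show that the learner's leading constant is optimal, as is its second-order term for $k\ge2$ (Theorem~\ref{thm:lower}). We also find the minimax rate over VC classes (Theorem~\ref{thm:minimax}).
\end{enumerate}

\section{Related Work}

\paragraph{Domain Adaptation}
Ben-David et al.~\cite{bendavid} and Mansour et al.~\cite{mansour} bound target error using divergences, which they estimate by uniform convergence. Hanneke and Kpotufe~\cite{hanneke} unify many such bounds through moduli of transfer. The left side of Theorem~\ref{thm:tight}(a) is the fairness analogue of their weak modulus. Kalan et al.~\cite{kalan} adapt to a shifting constraint in Neyman--Pearson classification, the learning problem closest to ours. Their procedure consults the target sample at a precision set by the Rademacher complexity of the class.

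Our guarantees also resemble those of hypothesis selection. There the optimal approximation factor is $2$~\cite{bkm}, and it has recently been attained with optimal sample size~\cite{kale,aamand}. That problem concerns estimating a distribution against finitely many candidates. Ours is constrained optimization with a linear space of candidates.

\paragraph{Fairness in Machine Learning}
We use the criteria of Hardt et al.~\cite{hardt} and the randomized classifiers of Agarwal et al.~\cite{agarwal}. Woodworth et al.~\cite{woodworth} obtain a dimension-free fairness guarantee in one domain, by post-processing that reads the sensitive attribute at prediction time. We do not need the attribute at prediction time. Lamy et al.~\cite{lamy} observed that attribute noise rescales fairness gaps, and Zhu et al.~\cite{zhu} calibrate gaps measured with weak proxies. Diana et al.~\cite{diana} train proxies that are accurate uniformly over a class, a requirement close to making our $D(1)$ small. Testing candidate models on held-out data, as in the last step of our learner, follows~\cite{thomas,pareto}.

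\paragraph{Domain Adaptation \& Fairness}
Since~\cite{schumann}, fairness transfer has been studied under Wasserstein distance~\cite{yoon}, a known budget on the shift~\cite{chen}, expansion assumptions~\cite{an}, and shifts in group-wise label frequencies~\cite{asiaee}. Pham et al.~\cite{pham} treat several sources using population Jensen--Shannon distances. We assume nothing about the shift, and our correction terms are computed from finite samples. We know of no earlier bound of this kind with a class-independent remainder, and of no earlier minimax result for the problem in Section~\ref{sec:model}.

\section{Problem Formulation}

There is a target domain $T$ and there are source domains $S_1,\dots,S_k$. Each has a binary label $Y$ and its own binary sensitive attribute $A$. For a domain $E$, the \emph{cell} $\cD_{E_\alpha^l}$ is the law of the features given $A=\alpha$ and $Y=l$. Let $\cH$ be a class of $\{0,1\}$-valued classifiers. Let $\cG$ be the set of their finite mixtures, viewed as $[0,1]$-valued functions. Define the signed gaps
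\[
\Gamma_E^l(g)=\E_{\cD_{E_0^l}}[g]-\E_{\cD_{E_1^l}}[g],\qquad
\Gamma_E=\Gamma_E^0,\qquad
\Gamma_S=(\Gamma_{S_1},\dots,\Gamma_{S_k}).
\]
As in~\cite{schumann}, the distances from \emph{equal opportunity} and \emph{equalized odds} are
\[
\Delta_E(g)=|\Gamma_E(g)|,\qquad \Delta^{\EO}_E(g)=|\Gamma_E^0(g)|+|\Gamma_E^1(g)|.
\]
For the lender, $\Delta_T(g)$ compares how often low earners from the two groups are predicted to be high earners in the new region.

We observe $n$ examples from each relevant target cell and $N$ from each relevant source cell, all independent. Hats denote empirical quantities. Logarithms are natural, $c,C>0$ are universal constants that may change between uses, and all suprema are assumed measurable.

Theorem 1 of~\cite{schumann} takes $k=1$, $n=N=m$, and a class of VC dimension $d$ that is symmetric (closed under complement). It states that with probability at least $1-\delta$, every $g\in\cH$ satisfies
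\begin{equation}\label{eq:old}
\Delta_T(g)\le\Delta_S(g)+\sum_{\alpha=0}^1\Big(\tfrac12\hat d^{\,0}_\alpha+\lambda^0_\alpha\Big)
+8\sqrt{\frac{2d\log(2m)+\log(2/\delta)}{m}}.
\end{equation}
Here $\hat d^{\,l}_\alpha$ is the empirical version of the $\cH\Delta\cH$-divergence
\[
d^{\,l}_\alpha=2\sup_{h,h'\in\cH}\big|\E_{\cD_{T_\alpha^l}}[h\oplus h']-\E_{\cD_{S_\alpha^l}}[h\oplus h']\big|,
\]
and $\lambda_\alpha^l=\E_{\cD_{S_\alpha^l}}|g^*-l|+\E_{\cD_{T_\alpha^l}}|g^*-l|$ for a fixed $g^*\in\cH$. We ask which of these terms are needed, and what the best replacement for them is.

\section{Bounds on Fairness in the Target Domain}\label{sec:bounds}

We compare domains only through their gaps. For $t\in\RR^k$, let
\[
D(t)=\sup_{h\in\cH}\big|\Gamma_T(h)-t\cdot\Gamma_S(h)\big|,\qquad
\hat D(t)=\sup_{h\in\cH}\big|\hG_T(h)-t\cdot\hG_S(h)\big|.
\]
Both suprema are unchanged if taken over $\cG$. Computing $\hat D(t)$ amounts to solving two weighted classification problems. All proofs are in Appendix~\ref{app:proofs}.

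\begin{theorem}\label{thm:eop}
Let $\cH$ be any class, possibly of infinite VC dimension, and let $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For a fixed $t\in\RR^k$ and all $g\in\cG$,
\[
\Delta_T(g)\le|t\cdot\Gamma_S(g)|+\hat D(t)+\sqrt{\Big(\frac1n+\frac{\|t\|_2^2}{N}\Big)\log\frac1\delta}.
\]
\item[(b)] Let $n>k+1$ and $L=\frac{k+1}2\log\frac{36n}{k+1}+\log\frac1\delta$. For all $g\in\cG$,
\[
\Delta_T(g)\le\inf_{t\in\RR^k}\Big\{|t\cdot\Gamma_S(g)|+\hat D(t)+\|t\|_1\sqrt{L/N}\Big\}+2\sqrt{L/n}.
\]
\item[(c)] For $k=1$ and $n=N=m$, inequality~\eqref{eq:old} holds for all $g\in\cG$ with its last term replaced by $\sqrt{2\log(1/\delta)/m}$.
\end{enumerate}
\end{theorem}

We draw three lessons from this theorem. First, the VC term is unnecessary. An upper bound on a divergence needs only that the sample not understate the one classifier that witnesses it.

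Second, the $\lambda$ terms are unnecessary, and shifts that affect both groups alike cancel. In the setting of~\eqref{eq:old}, part (a) with $t=1$ reads
\[
\Delta_T(g)\le\Delta_S(g)+\hat D(1)+\sqrt{2\log(1/\delta)/m}.
\]
If $\cH$ contains the constant $0$, then $\cH\subseteq\cH\Delta\cH$, so $\hat D(1)\le\frac12\hat d^{\,0}_0+\frac12\hat d^{\,0}_1$ on every sample. Likewise $D(1)$ is at most the sum of the two cellwise total variation distances. By Pinsker's inequality, these are at most the corresponding Jensen--Shannon terms of~\cite{pham}.

Third, part (b) lets us choose the scale and the combination of sources after seeing the data, separately for each $g$. In the setting of~\eqref{eq:old}, its remainder at $t=1$ is $3\sqrt{\log(18m/\delta)/m}$. This is still below the VC term for all $d\ge1$ and $m\ge3$.

Equalized odds behaves in the same way. Let $\Gamma_S^{\EO}\in\RR^{2k}$ list the gaps $\Gamma_{S_j}^l$, and put $\hat D^\pm(t)=\sup_h|\hG_T^0(h)\pm\hG_T^1(h)-t\cdot\hG_S^{\EO}(h)|$.

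\begin{theorem}\label{thm:eo}
For any class $\cH$, each of the following holds with probability at least $1-\delta$ for all $g\in\cG$.
\begin{enumerate}
\item[(a)] If $k=1$ and $n=N=m$, then
\[
\Delta_T^{\EO}(g)\le\Delta_S^{\EO}(g)+\sup_{h\in\cH}\sum_{l=0}^1\big|\hG_T^l(h)-\hG_S^l(h)\big|+2\sqrt{\log(1/\delta)/m}.
\]
\item[(b)] If $n>2k+2$ and $L'=(k+1)\log\frac{18n}{k+1}+\log\frac1\delta$, then
\[
\Delta_T^{\EO}(g)\le\max_\pm\inf_{t\in\RR^{2k}}\Big\{|t\cdot\Gamma_S^{\EO}(g)|+\hat D^\pm(t)+\|t\|_1\sqrt{L'/N}\Big\}+4\sqrt{L'/n}.
\]
\item[(c)] The bound in (a) holds with the supremum replaced by $\sum_{\alpha,l}(\frac12\hat d^{\,l}_\alpha+\lambda_\alpha^l)$.
\end{enumerate}
\end{theorem}

Part (c) is Theorem 2 of~\cite{schumann} with a dimension-free remainder. We next show that Theorem~\ref{thm:eop} leaves little to improve.

\begin{theorem}\label{thm:tight}
\begin{enumerate}
\item[(a)] If $\cH$ is symmetric, then for all domains and all $\tau_1,\dots,\tau_k>0$,
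\[
\sup\big\{\Delta_T(g):g\in\cG,\ \Delta_{S_j}(g)\le\tau_j\text{ for all }j\big\}
=\inf_t\Big\{\sum_j|t_j|\tau_j+D(t)\Big\}.
\]
\item[(b)] For every $k\ge1$ and $n\ge Ck$ there are a finite class and domains with the following property. Even if $\hat D$ uses the exact source gaps, with probability at least $1/2$ some $h\in\cH$ and $t\in\RR^k$ satisfy
\[
\Delta_T(h)\ge|t\cdot\Gamma_S(h)|+\hat D(t)+c\sqrt{k\log(n/k)/n}.
\]
\item[(c)] Let $\cH$ be the halfspaces of $\RR^d$ and let $n\ge d$. Let $\beta(h)$ be computed from the samples and the source distributions. Suppose that $\Pr[\Delta_T(h)\le\beta(h)\text{ for all }h\in\cH]\ge3/4$ for all domains. If every cell is $\mathcal N(0,I)$, then $\sup_h\beta(h)\ge c\sqrt{d/n}$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

By (a), no bound that is valid on $\cG$ and is a nondecreasing function of the source distances can beat the population form of ours, whatever divergence it uses. By (b), the target remainder in Theorem~\ref{thm:eop}(b) has the right order. Part (c) shows where the dimension has gone. The observed value $\hat D(t)$ can exceed $D(t)$ by order $\sqrt{d/n}$ (Appendix~\ref{app:rad}), and every method that certifies all classifiers at once must sometimes pay this much.

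\section{Modeling to Transfer Fairness}\label{sec:model}

The lender needs only one good classifier. Can it then avoid the cost $\sqrt{d/n}$?

Assume from now on that $\cH$ contains the constant $0$, which is perfectly fair. Let $R:\cG\to[0,1]$ be the training objective. We require only that $R$ and the source samples be jointly independent of the target sample above. For instance, $R$ may be the error on a separate large set of target records that lack the sensitive attribute.

\begin{definition}
Fix a tolerance $\tau>0$, a failure probability $\delta$, and an optimization accuracy $\gamma>0$. A learner has \emph{price} $P$ on an instance if, with probability at least $1-\delta$, its output $\hat g\in\cG$ satisfies
\[
\Delta_T(\hat g)\le\tau
\qquad\text{and}\qquad
R(\hat g)\le R(g)+\gamma\ \text{ for all $g\in\cG$ with }\Delta_T(g)\le\tau-P.
\]
\end{definition}

The price is the part of the tolerance lost through not knowing the target. The accuracy $\gamma$ may be arbitrarily small and has no statistical cost in our upper bounds.

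The learner groups classifiers by their source gaps, keeps the best member of each group, and tests only those on the target. Write $s=\hG_S$ and $|t|_*=\sup_g|t\cdot s(g)|$. For each integer $j\ge0$, Lemma~\ref{lem:net} supplies a set $F_j\subseteq\cG$ of size at most $(3\cdot2^j)^k$ and a map $\pi_j:\cG\to F_j$. Both depend only on $s$, and
\begin{equation}\label{eq:cell}
|t\cdot(s(g)-s(\pi_jg))|\le2^{-j}|t|_*\qquad\text{for all }t,g.
\end{equation}
Take $n$ even, discarding an example if needed. Split the target sample into halves with empirical gaps $\hG'$ and $\hG''$. Set
\[
\sigma=\sqrt{\tfrac2n\log\tfrac{4\cdot6^k}{\delta}},\quad
\nu_j=(3\cdot2^j)^k(19\cdot2^j)^2,\quad
\varepsilon_j=\sqrt{\tfrac2n\log\tfrac{2^{j+3}\nu_j}{\delta}},\quad
\tau_j=\tau-2\varepsilon_j.
\]
\begin{enumerate}
\item \textbf{Calibrate.} Choose $\hat t$ to minimize $\max_{f\in F_1}|\hG'(f)-t\cdot s(f)|$. This is a minimum distance estimate in the manner of Yatracos~\cite{yatracos}.
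\item \textbf{Train.} For each level $0\le j\le\lceil\log_2(1+1/\sigma)\rceil$, each $f\in F_j$, and all integers $a,a'$ with $|a|,|a'|\le9\cdot2^j$, form the set
\begin{equation}\label{eq:set}
\big\{g\in\cG:\ \pi_jg=f,\ \ -\tau_j+a\sigma\le\hat t\cdot s(g)\le\tau_j+a'\sigma\big\}.
\end{equation}
If it is nonempty, minimize $R$ over it to within $\gamma$. Call the result a candidate of level $j$.
\item \textbf{Test.} Accept a candidate $g$ of level $j$ if $|\hG''(g)|+\varepsilon_j\le\tau$. Return the accepted candidate with least $R$, or $0$ if there is none.
\end{enumerate}

\begin{theorem}\label{thm:learn}
Let $\cH$ be any class containing $0$, and let $n\ge2$. Condition on $R$ and the source samples, and put $\rho_s=\min_t\sup_h|\Gamma_T(h)-t\cdot s(h)|$. The learner above, which does not know $\rho_s$, has price
\[
2\rho_s+C\psi(\rho_s),\qquad\text{where}\quad
\psi(\rho)=\sqrt{\frac{k\log\big(2+\rho\sqrt{n/k}\big)+\log(1/\delta)}{n}}.
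\]
\end{theorem}

No divergence appears in the guarantee $\Delta_T(\hat g)\le\tau$, so a poor source can cost only accuracy. The class enters only through $\rho_s$, which equals $\min_tD(t)$ when the sources are known exactly. The proof does not use convexity, so it also applies with $\cH$ in place of $\cG$. Table~\ref{tab:terms} traces each term to its cause.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Step & Cause of loss & Contribution to the price\\
\midrule
Calibrate & error in $\hat t$ within one group of classifiers & $8\sigma$\\
Train & differences the sources cannot see, and rounding & $2\rho_s+\sigma$\\
Test & $\nu_j$ candidates, where $2^j\approx1+\rho_s/\sigma$ & $2\varepsilon_j$\\
\bottomrule
\end{tabular}
\caption{The steps of the learner and the terms of Theorem~\ref{thm:learn}.}\label{tab:terms}
\end{table}

Both the factor $2$ and the logarithm are forced.

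\begin{theorem}\label{thm:lower}
Let $\tau=1/4$, $\delta\le1/100$, $0\le\rho\le1/16$ and $n\ge k+\log(1/\delta)$. There are a finite class, $k$ sources, an objective $R$, an accuracy $\gamma>0$, and a finite family of targets with $\min_tD(t)\le\rho$, such that the following holds. Any learner with price $P$ on every target in the family, even a randomized one that knows $\rho$ and the source distributions, has
\[
P\ge2\rho+c\,\psi(\rho)\quad\text{if }k\ge2,\qquad\qquad
P\ge2\rho+c\sqrt{\log(1/\delta)/n}\quad\text{if }k=1.
\]
\end{theorem}

Finally, we account for finite source samples and finite VC dimension.

\begin{theorem}\label{thm:minimax}
Let $\tau=1/4$, $\delta=1/100$, $n\ge d\ge1$, $B\ge1$ and $\rho\ge0$. Consider all instances in which $\cH$ has VC dimension at most $d$ and $\min_{\|t\|_1\le B}D(t)\le\rho$, with arbitrary $R$ and $\gamma$. The least price achievable on all of them is, up to universal constant factors,
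\[
\min\Big\{\rho+B\sqrt{d/N}+\sqrt{k/n},\ \ \sqrt{d/n}\Big\}.
\]
This order is attained without knowledge of $\rho$ or $B$.
\end{theorem}

With well-fitting sources and enough source data, price $\epsilon$ therefore takes $\Theta(\min\{k,d\}/\epsilon^2)$ target examples. Making the last term of~\eqref{eq:old} at most $\epsilon$ takes order $d\log(d/\epsilon)/\epsilon^2$.

\section{Synthetic Examples}

The following comparisons are calculations. We report no experiments.

\paragraph{Size of the Remainder}
With $d=10$, $m=1000$ and $\delta=0.05$, the last term of~\eqref{eq:old} exceeds $3.1$, although $\Delta_T\le1$ always. Its replacement in Theorem~\ref{thm:eop}(c) is below $0.078$.

\paragraph{A Shift Shared by Both Groups}
Let $\cD_{T_\alpha^0}=(1-\theta)\cD_{S_\alpha^0}+\theta Q$ for both $\alpha$. Suppose that some $h\in\cH$ equals $1$ under $Q$ and $0$ on the source. Then $\frac12d_0^{\,0}+\frac12d_1^{\,0}\ge2\theta$, so for $\theta\ge1/2$ inequality~\eqref{eq:old} is uninformative even with infinite data. In contrast $D(1-\theta)=0$, and the population form of Theorem~\ref{thm:eop} gives the exact value $\Delta_T=(1-\theta)\Delta_S$.

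\paragraph{A Noisy Proxy}
Suppose that each source cell $\cD_{S_\alpha^0}$ is the corresponding target cell with a fraction $\theta<1/2$ drawn from the other group. Then $\Gamma_S=(1-2\theta)\Gamma_T$~\cite{lamy}. Any bound of the form $\Delta_T\le\Delta_S+\epsilon$ needs $\epsilon\ge2\theta\sup_h\Delta_T(h)$. Our learner has price $O\big(n^{-1/2}+(1-2\theta)^{-1}\sqrt{d/N}\big)$ at fixed confidence, without knowing $\theta$.

\section{Conclusion}

Fairness transfer bounds need neither a complexity term nor an approximation term, and the right measure of shift is how well the source gaps linearly predict the target gap. Certifying every classifier still takes a target sample proportional to the dimension, while learning one fair classifier does not.

Two questions remain open. Our learner solves a number of optimization problems exponential in $k$, and we do not know what price an efficient learner can reach. For $k=1$ we determine the leading constant and the overall rate, but our bounds on the second-order term differ by a factor of order at most $\sqrt{\log(2+\rho\sqrt n)}$.

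\begin{thebibliography}{99}\small
\bibitem{aamand} A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, and L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026.
\bibitem{agarwal} A. Agarwal, A. Beygelzimer, M. Dud\'ik, J. Langford, and H. Wallach. A reductions approach to fair classification. In \emph{ICML}, 2018.
\bibitem{an} B. An, Z. Che, M. Ding, and F. Huang. Transferring fairness under distribution shifts via fair consistency regularization. In \emph{NeurIPS}, 2022.
\bibitem{asiaee} A. Asiaee and K. Aryan. Fairness under group-conditional prior probability shift: Invariance, drift, and target-aware post-processing. arXiv:2602.05144, 2026.
\bibitem{bendavid} S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan. A theory of learning from different domains. \emph{Machine Learning}, 79, 2010.
\bibitem{berthet} Q. Berthet and P. Rigollet. Optimal detection of sparse principal components in high dimension. \emph{Annals of Statistics}, 41, 2013.
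\bibitem{bkm} O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. In \emph{COLT}, 2019.
\bibitem{chen} Y. Chen, R. Raab, J. Wang, and Y. Liu. Fairness transferability subject to bounded distribution shift. In \emph{NeurIPS}, 2022.
\bibitem{dl} L. Devroye and G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{diana} E. Diana, W. Gill, M. Kearns, K. Kenthapadi, A. Roth, and S. Sharifi-Malvajerdi. Multiaccurate proxies for downstream fairness. In \emph{FAccT}, 2022.
\bibitem{du} S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In \emph{ICLR}, 2020.
\bibitem{hanneke} S. Hanneke and S. Kpotufe. Help me help you: The aggregate value of source and target data in transfer learning. arXiv:2408.16189.
\bibitem{hardt} M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. In \emph{NeurIPS}, 2016.
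\bibitem{kalan} M. M. Kalan, Y. Deng, E. J. Neugut, and S. Kpotufe. Neyman--Pearson classification under both null and alternative distributions shift. arXiv:2511.06641, 2025.
\bibitem{kale} S. Kale, A. Shaeiri, and K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.
\bibitem{lamy} A. Lamy, Z. Zhong, A. K. Menon, and N. Verma. Noise-tolerant fair classification. In \emph{NeurIPS}, 2019.
\bibitem{pareto} B. Laufer-Goldshtein, A. Fisch, R. Barzilay, and T. Jaakkola. Efficiently controlling multiple risks with Pareto testing. In \emph{ICLR}, 2023.
\bibitem{mak} W.-K. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. \emph{Operations Research Letters}, 24, 1999.
\bibitem{mansour} Y. Mansour, M. Mohri, and A. Rostamizadeh. Domain adaptation: Learning bounds and algorithms. In \emph{COLT}, 2009.
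\bibitem{pham} T.-H. Pham, X. Zhang, and P. Zhang. Fairness and accuracy under domain generalization. In \emph{ICLR}, 2023.
\bibitem{schumann} C. Schumann, X. Wang, A. Beutel, J. Chen, H. Qian, and E. H. Chi. Transfer of machine learning fairness across domains. arXiv:1906.09688, 2019.
\bibitem{slud} E. V. Slud. Distribution inequalities for the binomial law. \emph{Annals of Probability}, 5, 1977.
\bibitem{thomas} P. S. Thomas, B. Castro da Silva, A. G. Barto, S. Giguere, Y. Brun, and E. Brunskill. Preventing undesirable behavior of intelligent machines. \emph{Science}, 366, 2019.
\bibitem{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{woodworth} B. Woodworth, S. Gunasekar, M. I. Ohannessian, and N. Srebro. Learning non-discriminatory predictors. In \emph{COLT}, 2017.
\bibitem{yatracos} Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13, 1985.
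\bibitem{yoon} T. Yoon, J. Lee, and W. Lee. Joint transfer of model knowledge and fairness over domains using Wasserstein distance. \emph{IEEE Access}, 8, 2020.
\bibitem{zhu} Z. Zhu, Y. Yao, J. Sun, H. Li, and Y. Liu. Weak proxies are sufficient and preferable for fairness with missing sensitive attributes. In \emph{ICML}, 2023.
\end{thebibliography}

\appendix

\section{Rademacher Complexity}\label{app:rad}

Complexity plays no part in the validity of Theorem~\ref{thm:eop}, but it controls how large the bound tends to be. Let $\mathfrak R_m$ be the maximum over cells of $\E\sup_h|\frac1m\sum_{i\le m}\xi_ih(Z_i)|$, where the $\xi_i$ are independent uniform signs. Symmetrization and chaining~\cite[Chapters 3--4]{dl} give, for $m$ examples per cell and VC dimension at most $d\ge1$,
\begin{equation}\label{eq:vc}
\E\sup_h|\hG_E(h)-\Gamma_E(h)|\le4\mathfrak R_m\le C\sqrt{d/m}.
\end{equation}
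Hence $\E\hat D(t)\le D(t)+4\mathfrak R_n+4\|t\|_1\mathfrak R_N$. In the situation of Theorem~\ref{thm:tight}(c), with $\|t\|_1\le1$, $N\ge n$ and fixed $\delta$, the bound of Theorem~\ref{thm:eop}(a) thus has the optimal expected size $O(\sqrt{d/n})$.

\section{Proofs}\label{app:proofs}

For a fixed $g$ and $m$ examples per cell, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Pr\big[|\hG_E(g)-\Gamma_E(g)|>x\big]\le2e^{-mx^2}.
\end{equation}
The next two lemmas are standard tools. The first expresses the optimistic bias of an empirical optimum, familiar from stochastic programming~\cite{mak}. The second is the volumetric covering bound.

\begin{lemma}\label{lem:witness}
Let each $X_\theta$ be a sum of independent variables whose ranges have squared lengths adding up to at most $2V$. Suppose that $\mu=\sup_\theta\E X_\theta$ is finite. Then $\mu\le\sup_\theta X_\theta+\sqrt{V\log(1/\delta)}$ with probability at least $1-\delta$.
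\end{lemma}

\begin{proof}
Let $x=\sqrt{V\log(1/\delta)}$ and $\epsilon>0$, and fix $\theta_0$ with $\E X_{\theta_0}>\mu-\epsilon$. By Hoeffding's inequality,
$\Pr[\sup_\theta X_\theta<\mu-\epsilon-x]\le\Pr[X_{\theta_0}<\E X_{\theta_0}-x]\le\delta$. Let $\epsilon\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:net}
Let $s:\cG\to\RR^k$ be bounded, let $|t|_*=\sup_g|t\cdot s(g)|$, and let $0<\eta\le1$. There are $F\subseteq\cG$ with $|F|\le(3/\eta)^k$ and $\pi:\cG\to F$ such that $|t\cdot(s(g)-s(\pi g))|\le\eta|t|_*$ for all $t,g$. In particular, $(1-\eta)|t|_*\le\max_{f\in F}|t\cdot s(f)|$.
\end{lemma}

\begin{proof}
The closed convex hull $K$ of $\pm s(\cG)$ is the unit ball of a norm on its span. Take a maximal subset of $s(\cG)$ with pairwise distances greater than $\eta$ in this norm. The balls of radius $\eta/2$ about its points are disjoint and lie in $(1+\eta/2)K$. So it has at most $(1+2/\eta)^k\le(3/\eta)^k$ points. Let $F$ contain one preimage of each. By maximality, each $g$ has a $\pi g\in F$ with $s(g)-s(\pi g)\in\eta K$. Finally, $|t\cdot x|\le|t|_*$ for $x\in K$.
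\end{proof}

\subsection{Transfer bounds}

\begin{proof}[Proof of Theorem~\ref{thm:eop}]
For all $g$ and $t$ we have $\Delta_T(g)\le|t\cdot\Gamma_S(g)|+D(t)$.

(a) Apply Lemma~\ref{lem:witness} to the variables $\pm(\hG_T(h)-t\cdot\hG_S(h))$. Each has $2n$ summands with range of length $1/n$ and, for each $j$, $2N$ summands with range of length $|t_j|/N$. So $V=1/n+\|t\|_2^2/N$.

(b) Apply Lemma~\ref{lem:net} to the population map $(\Gamma_T,\Gamma_S)$ with $\eta=\sqrt{(k+1)/n}<1$. The resulting set $F$ does not depend on the samples. Since $2(k+1)\le2^{k+1}$, we have $2(k+1)|F|e^{-L}\le\delta$. By~\eqref{eq:hoeff}, with probability at least $1-\delta$, every $f\in F$ has its target gap estimated to within $\sqrt{L/n}$ and each source gap to within $\sqrt{L/N}$. On this event, for all $t$,
\[
(1-\eta)D(t)\le\max_{f\in F}|\Gamma_T(f)-t\cdot\Gamma_S(f)|\le\hat D(t)+\sqrt{L/n}+\|t\|_1\sqrt{L/N}.
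\]
Because $\Delta_T(g)\le1$, we also have
\[
\Delta_T(g)\le\eta+(1-\eta)\Delta_T(g)\le\eta+|t\cdot\Gamma_S(g)|+(1-\eta)D(t).
\]
Combine the two displays and use $\eta\le\sqrt{L/n}$.

(c) For $h\in\cH$ and $l\in\{0,1\}$, the function $|h-l|$ is $h$ or $1-h$. It differs from $h\oplus g^*$ by at most $|g^*-l|$ pointwise. Therefore
\begin{equation}\label{eq:percell}
\big|\E_{\cD_{T_\alpha^l}}[h]-\E_{\cD_{S_\alpha^l}}[h]\big|\le\tfrac12d_\alpha^{\,l}+\lambda_\alpha^l,
\end{equation}
and $D(1)\le\sum_\alpha(\frac12d_\alpha^{\,0}+\lambda_\alpha^0)$. The quantity $\frac12\hat d_0^{\,0}+\frac12\hat d_1^{\,0}$ is a supremum over two members of $\cH\Delta\cH$ and two signs. Each term of the supremum has $4m$ independent summands with range of length $1/m$. Apply Lemma~\ref{lem:witness} with $V=2/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eo}]
By the triangle inequality and convexity,
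$\Delta_T^{\EO}(g)-\Delta_S^{\EO}(g)\le\sup_h\sum_l|\Gamma_T^l(h)-\Gamma_S^l(h)|$.
For (a), apply Lemma~\ref{lem:witness} with $\theta$ ranging over $h$ and two signs. There are $8m$ summands with range of length $1/m$, so $V=4/m$. For (c), first use~\eqref{eq:percell} in all four cells. Then apply the lemma to $\frac12\sum_{\alpha,l}\hat d_\alpha^{\,l}$ with the same $V$.

For (b), apply Lemma~\ref{lem:net} to all $2k+2$ population gaps with $\eta=\sqrt{(2k+2)/n}$. Let $D^\pm$ be the population version of $\hat D^\pm$. The union bound from Theorem~\ref{thm:eop}(b), with $2k+2$ in place of $k+1$, gives
\[
(1-\eta)D^\pm(t)\le\hat D^\pm(t)+2\sqrt{L'/n}+\|t\|_1\sqrt{L'/N}
\]
for all $t$ and both signs. Now $\Delta_T^{\EO}=\max_\pm|\Gamma_T^0\pm\Gamma_T^1|\le2$, so removing the factor $1-\eta$ as before costs at most $2\eta\le2\sqrt{L'/n}$.
\end{proof}

\subsection{Tightness of the transfer bounds}

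Let $\bar\Phi$ denote the standard normal upper tail.

\begin{proof}[Proof of Theorem~\ref{thm:tight}(a)]
Call the left side $\omega$. The triangle inequality shows that $\omega$ is at most the right side. The set $K=\{(\Gamma_T(g),\Gamma_S(g)):g\in\cG\}$ is bounded, convex and symmetric about $0$. Thus $\omega$ is the supremum of $y$ over $(y,x)\in K$ subject to $\pm x_j\le\tau_j$. The origin is strictly feasible, so Lagrange duality gives $u,v\in\RR_{\ge0}^k$ with
\[
\omega=\sup_{(y,x)\in K}\{y-(u-v)\cdot x\}+\sum_j(u_j+v_j)\tau_j\ \ge\ D(u-v)+\sum_j|u_j-v_j|\tau_j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(b)]
Throughout, $n/k$ exceeds a large constant and norms are Euclidean. Fix a unit vector $e\in\RR^k$ and put $r=(k/n)^{1/8}$. Let $U$ be a maximal $r$-separated subset of the ball with center $e/2$ and radius $1/2$. Comparing volumes gives $(2r)^{-k}\le|U|\le(1+1/r)^k$. So $\log|U|$ has order $k\log(n/k)$.

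The features are $z\in\{\pm1\}^U$ and the classifiers are $h_u(z)=(1+z_u)/2$. Any function $y:U\to[-1,1]$ is the gap of a domain: take independent coordinates with means $y(u)$ in group $0$ and $-y(u)$ in group $1$. Choose
\[
\Gamma_S(h_u)=u,\qquad \Gamma_T(h_u)=y(u)=\tfrac12-\tfrac14\|u-e\|^2\in[\tfrac14,\tfrac12].
\]
For $w\in U$ put $t_w=(e-w)/2$. Since $w$ lies in the ball, $t_w\cdot w\ge0$. Also
\begin{equation}\label{eq:parab}
y(u)-t_w\cdot u=\tfrac14\big(1+\|w\|^2-\|u-w\|^2\big)\ge0.
\end{equation}

The errors $X_u=\hG_T(h_u)-y(u)$ are independent. By~\eqref{eq:hoeff}, they all have absolute value at most $r^2/8$, except with probability $2|U|e^{-k\sqrt{n/k}/64}\le1/4$.

We next find one large negative error. Slud's inequality~\cite{slud} states that if $W\sim\mathrm{Bin}(m,p)$ and $i$ is an integer with $mp\le i\le m(1-p)$, then
\[
\Pr[W\ge i]\ge\bar\Phi\big((i-mp)/\sqrt{mp(1-p)}\big).
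\]
Here $X_u=2p-W/n$, with $m=2n$ and $p=(1-y(u))/2\in[1/4,3/8]$. Let $x=\frac18\sqrt{\log|U|/n}$, which lies in $[1/n,1/8]$. Then $i=\lceil2np+nx\rceil\le2np+2nx\le n$, so
\[
\Pr[X_u\le-x]\ge\bar\Phi(4x\sqrt n)=\bar\Phi\big(\tfrac12\sqrt{\log|U|}\big)\ge|U|^{-1/2}.
\]
The last step holds because $|U|$ is large. Hence some $w$ has $X_w\le-x$, except with probability $e^{-\sqrt{|U|}}\le1/4$.

On both events, consider the empirical residuals $y(u)-t_w\cdot u+X_u$. By~\eqref{eq:parab}, the residual at $w$ is at least $\frac14(1+\|w\|^2)-r^2/8$, which is at least $r^2/8$. Every other residual lies between $-r^2/8$ and $\frac14(1+\|w\|^2)-r^2/8$. Therefore $\hat D(t_w)=y(w)-t_w\cdot w+X_w$, and
\[
\Delta_T(h_w)-|t_w\cdot\Gamma_S(h_w)|-\hat D(t_w)=-X_w\ge x.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(c)]
We use the second moment calculation for a spiked covariance, as in~\cite{berthet}. Let $\theta=\sqrt{d/(8n)}$ and let $v$ be uniform on $\{\pm d^{-1/2}\}^d$. Replace the cell $\cD_{T_0^0}$ by $\mathcal N(0,I+\theta vv^\top)$. The halfspace $\{v\cdot z>1\}$ then has gap $\bar\Phi((1+\theta)^{-1/2})-\bar\Phi(1)\ge c\theta$. So $\sup_h\beta(h)\ge c\theta$ with probability at least $3/4$ under the mixture over $v$.

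Let $v'$ be an independent copy of $v$. Gaussian integration shows that the $\chi^2$-divergence of this mixture from the unperturbed law satisfies
\[
1+\chi^2=\E\big(1-\theta^2(v\cdot v')^2\big)^{-n/2}\le\E e^{n\theta^2(v\cdot v')^2}\le(1-2n\theta^2/d)^{-1/2}=\sqrt{4/3}.
\]
The second inequality holds because $v\cdot v'$ is sub-Gaussian with variance proxy $1/d$. The total variation distance is thus at most $\frac12\sqrt{\chi^2}<1/4$, which proves the claim.
\end{proof}

\subsection{The learner}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Write $\rho=\rho_s$. This is a distance to a finite-dimensional space of functions, so some $t^*$ attains it. Taking $t=0$ shows that $\rho\le1$.

By~\eqref{eq:hoeff}, with probability at least $1-\delta/2$ we have $|\hG'(f)-\Gamma_T(f)|\le\sigma$ for all $f\in F_1$. There are at most $\nu_j$ candidates of level $j$, and they do not depend on the second half of the sample. So with probability at least $1-\sum_{j\ge0}\delta2^{-j-2}=1-\delta/2$, every candidate $g$ of every level $j$ has $|\hG''(g)-\Gamma_T(g)|\le\varepsilon_j$. Assume both events. Every accepted candidate then has $\Delta_T\le\tau$, and so does the constant $0$. This proves the fairness guarantee.

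Let $j\ge0$ be the least integer with $2^j\sigma\ge\rho+\sigma$. This level is used, since $\rho\le1$. Put $w=t^*-\hat t$. Both $t^*$ and $\hat t$ fit $\hG'$ on $F_1$ to within $\rho+\sigma$. By Lemma~\ref{lem:net},
\[
|w|_*\le2\max_{f\in F_1}|w\cdot s(f)|\le4(\rho+\sigma)\le4\cdot2^j\sigma.
\]

Let $\rho_1=\rho+4\sigma$ and $P=2\rho_1+\sigma+2\varepsilon_j$. Consider any $g^\circ$ with $\Delta_T(g^\circ)\le\tau-P$. Set $f=\pi_jg^\circ$ and $\mu=w\cdot s(f)$, so that $|\mu|\le4\cdot2^j\sigma$. By~\eqref{eq:cell}, every $g$ with $\pi_jg=f$ satisfies
\begin{equation}\label{eq:local}
|\Gamma_T(g)-\hat t\cdot s(g)-\mu|\le\rho+|w\cdot(s(g)-s(f))|\le\rho_1.
\end{equation}
In particular, $|\hat t\cdot s(g^\circ)+\mu|\le\tau_j-\rho_1-\sigma$. Choose
\[
a=\Big\lfloor\frac{\rho_1+\sigma-\mu}{\sigma}\Big\rfloor,\qquad
a'=\Big\lceil\frac{-\rho_1-\sigma-\mu}{\sigma}\Big\rceil.
\]
These integers are allowed, because $\rho_1+\sigma+|\mu|\le9\cdot2^j\sigma$. The set~\eqref{eq:set} for $(j,f,a,a')$ contains $g^\circ$, and each of its members $g$ has $|\hat t\cdot s(g)+\mu|\le\tau_j-\rho_1$. By~\eqref{eq:local}, its candidate has $\Delta_T\le\tau_j=\tau-2\varepsilon_j$ and is therefore accepted. Hence $R(\hat g)\le R(g^\circ)+\gamma$.

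It remains to bound $P=2\rho+9\sigma+2\varepsilon_j$. We have $\sqrt{k/n}\le\sigma\le C\psi(\rho)$ and $\varepsilon_j^2\le C(k(j+1)+\log(1/\delta))/n$. By the choice of $j$, $2^j\le2(1+\rho\sqrt{n/k})$. So $\varepsilon_j\le C\psi(\rho)$.
\end{proof}

\subsection{Lower bounds on the price}

Throughout, $\tau=1/4$ and $c_0=1/600$. Fix positive integers $p,q,M$. An \emph{array} $y=(y_j(x))\in[-\frac12,\frac12]^{p\times q}$ defines a domain as follows. A negative example of group $0$ is a triple $(J,\zeta,\xi)$, where
\begin{itemize}
\item the row $J$ is uniform on $[p]=\{1,\dots,p\}$;
\item given $J$, the signs $\zeta_x$, $x\in[q]$, are independent with means $2y_J(x)$;
\item given $(J,\zeta)$, the signs $\xi_{x,i}$, $(x,i)\in[q]\times[M]$, are independent with means $\zeta_x/2$.
\end{itemize}
A negative example of group $1$ has the law of $(J,-\zeta,-\xi)$. A target sample is therefore equivalent to $2n$ draws from group $0$. All positive examples lie at one extra point $z_+$.

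For $u=(x_j,i_j)_{j\le p}$, let $h_u(J,\zeta,\xi)=(1+\xi_{x_J,i_J})/2$ and $h_u(z_+)=1$. Its gap is
\[
\Gamma_y(h_u)=\frac1p\sum_jy_j(x_j).
\]
Let $\cH$ consist of the $h_u$ and $0$. Let $R(g)=1-g(z_+)$, which is the false negative rate and also the weight that $g$ puts on $0$. If the four cells are equally likely, the target error is $(1+R)/4$, so minimizing $R$ is the same as maximizing accuracy. Sources not specified below have the zero array.

Suppose that $y'$ differs from $y\in[0,\frac38]^{p\times q}$ in at most one entry per row, and by at most $\theta$. The conditional law of $\xi$ does not depend on the array. So for one example,
\begin{equation}\label{eq:chi}
\chi^2(y'\,\|\,y)\le\frac{(2\theta)^2}{1-(3/4)^2}=\frac{64}{7}\theta^2.
\end{equation}

For $\rho\le1/16$, $v\in[q]^p$ and $I\in[M]^p$, the \emph{planted} domain $(y,v,I)$ lowers the conditional mean of $\xi_{v_J,I_J}$ by $2\rho$. Group $1$ is still obtained by reversing signs. Hiding a good option within the error of a linear model is a familiar device; see, for example,~\cite{du}. The first lemma says that planting does not help the learner.

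\begin{lemma}\label{lem:plant}
Given $n,p$ and $\epsilon>0$, the following holds for all large $M$, all $y,v$, and every learner with fixed sources. Suppose that on each target $(y,v,I)$ the learner has $\Gamma_T(\hat g)\le\tau$ and $R(\hat g)\le\gamma$ with probability at least $1-\delta$. Then on target $y$ it has $\Gamma_y(\hat g)\le\tau+\epsilon$ and $R(\hat g)\le\gamma$ with probability at least $1-\delta-\epsilon$.
\end{lemma}

\begin{proof}
Let $I$ be uniform, and let $\ell_I$ be the likelihood ratio of the planted sample to the unplanted one. Each example contributes a factor at most $2$, so $\ell_I\le4^n$.

Put $W_I(g)=\Gamma_y(g)-\Gamma_{(y,v,I)}(g)\ge0$. For each fixed $g$, its average over $I$ is at most $1/M$. Changing measure gives $\E W_I(\hat g)\le4^n/M$ under the planted mixture. By Markov's inequality, the event $\{\Gamma_y(\hat g)\le\tau+\epsilon,\ R(\hat g)\le\gamma\}$ has probability at least $1-\delta-4^n/(M\epsilon)$ under that mixture. This event does not involve $I$.

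If $I_j\ne I'_j$ for all $j$, conditional independence of the $\xi_{x,i}$ gives $\E_y[\ell_I\ell_{I'}]=1$. For independent uniform $I,I'$, the other case has probability at most $p/M$, and there $\E_y[\ell_I\ell_{I'}]\le4^n$. The mixture thus has $\chi^2$-divergence at most $p4^n/M$ from the unplanted law. Both errors vanish as $M\to\infty$, uniformly in the learner.
\end{proof}

For $0<b\le1/56$ and $v\in[q]^p$, define the arrays
\[
y^0_j(x)=\tau+7b,\qquad y^v_j(x)=\tau+7b-8b\,\mathbf 1[x=v_j].
\]
By~\eqref{eq:chi}, the law of a target sample from $y^v$ has $1+\chi^2\le e^{1200nb^2}$ relative to that of a sample from $y^0$.

\begin{lemma}\label{lem:guess}
Let $q\ge2$, and let $Q_v$ be the law of all the learner's data and randomness when the target is $y^v$. Suppose that some law $Q$ satisfies $1+\chi^2(Q_v\|Q)\le(q+1)^{p/18}$ for all $v$. Then for some $v$, the event
$\mathcal A_v=\{\Gamma_{y^v}(\hat g)\le\tau+b/2,\ R(\hat g)\le b/2\}$
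has $Q_v(\mathcal A_v)<0.98$.
\end{lemma}

\begin{proof}
Write $\hat g$ as a mixture, and let $w_j(x)$ be the total weight of those $h_u$ with $x_j=x$. Then $\sum_xw_j(x)\le1$ and
\[
\Gamma_{y^v}(\hat g)=(1-R(\hat g))(\tau+7b)-\frac{8b}p\sum_jw_j(v_j).
\]
So $\mathcal A_v$ implies $\sum_jw_j(v_j)\ge3p/4$. Fix $\hat g$ and let $v$ be uniform. By convexity, $\E(q+1)^{w_j(v_j)}\le1+q\,\E w_j(v_j)\le2$. Markov's inequality and $3^{23/36}>2$ now give
\[
\E_vQ(\mathcal A_v)\le\big(2(q+1)^{-3/4}\big)^p\le(q+1)^{-p/9}.
\]
By Cauchy--Schwarz, $Q_v(\mathcal A_v)^2\le(q+1)^{p/18}Q(\mathcal A_v)$. Hence $\E_vQ_v(\mathcal A_v)^2\le3^{-1/18}<0.98^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give two families. In each, $\gamma=b/2$ and price $2\rho+b$ is impossible. For $k\ge2$ the theorem follows by taking the family with the larger $b$. For $k=1$ we take the second.

\emph{First family, for $k\ge2$.} Put
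\[
p=\lfloor k/2\rfloor,\qquad r=\rho\sqrt{n/k},\qquad b=c_0\sqrt{(k/n)\log(2+r)},\qquad \tau'=\tau-b-\rho.
\]
Since $\log(2+r)\le1+r$ and $n\ge k$, we have $b\le\sqrt2c_0<1/56$. Thus $\tau'\ge2\rho$. Define $\kappa>0$ by $\tau'(\cosh\kappa-1)=8b$. Let $q\ge2$ be the largest integer with
\begin{equation}\label{eq:q}
\tau'\big(\cosh(\kappa(q-1))-1\big)\le8b+2\rho.
\end{equation}
The targets are all the planted domains $(y^v,v,I)$, with $M$ given by Lemma~\ref{lem:plant} for $\epsilon=b/2$. Each row $j$ has two sources. Their arrays are $\frac12e^{\kappa(x-q)}$ and $\frac12e^{-\kappa x}$ in row $j$, and zero elsewhere.

We check that $\min_tD(t)\le\rho$. The array $\phi_j(x)=\tau'\cosh(\kappa(x-v_j))$ is a linear combination of the source arrays. In row $j$, the mean of $\xi_{v_j,i}$ is $\tau-b$ or $\tau-b-2\rho$. Both are within $\rho$ of $\phi_j(v_j)=\tau'$. For $x\ne v_j$ the mean of $\xi_{x,i}$ is $\tau+7b$, and by~\eqref{eq:q},
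\[
\phi_j(x)\in[\tau'+8b,\ \tau'+8b+2\rho]=[\tau+7b-\rho,\ \tau+7b+\rho].
\]
Averaging over rows gives the claim for each $h_u$. For the classifier $0$ all gaps vanish.

Next we bound $q$ from below. We have $\kappa^2\le16b/\tau'$. If $\kappa q>1$, then $q^2>\tau'/(16b)\ge\rho/(8b)$. If $\kappa q\le1$, the maximality of $q$ gives
\[
2\rho<\tau'(\cosh(\kappa q)-1)\le\tau'\kappa^2q^2\le16bq^2.
\]
In both cases $q^2\ge\rho/(8b)\ge r/\sqrt{\log(2+r)}$. It follows that $(q+1)^4\ge2+r$. For $r\le79$ this holds because $q\ge2$, and for $r>79$ because $r^2\ge(2+r)\log(2+r)$. Using $p\ge k/3$,
\[
1200nb^2=\frac{k\log(2+r)}{300}\le\frac{p\log(q+1)}{25}.
\]
So Lemma~\ref{lem:guess} applies to the unplanted targets $y^v$.

On target $(y^v,v,I)$, the classifier $h_u$ with $u=(v_j,I_j)_j$ has $R=0$ and gap $\tau-b-2\rho\ge0$. A learner with price $2\rho+b$ must therefore achieve $\Gamma_T(\hat g)\le\tau$ and $R(\hat g)\le b/2$ with probability at least $1-\delta$. By Lemma~\ref{lem:plant}, $Q_v(\mathcal A_v)\ge1-\delta-b/2>0.98$ for every $v$. This contradicts Lemma~\ref{lem:guess}.

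\emph{Second family, for $k\ge1$.} Put $p=q=1$ and $b=c_0\sqrt{\log(1/\delta)/n}$. The first source has array $\frac12$. The targets are the unplanted array $\tau+b$ and all planted versions of the array $\tau-b$, with $M$ given by Lemma~\ref{lem:plant} for $\epsilon=\delta$. Each has $\min_tD(t)\le\rho$.

Suppose that the price is $2\rho+b$. Each planted target has a classifier with $R=0$ and gap $\tau-b-2\rho$. By Lemma~\ref{lem:plant}, $R(\hat g)\le b/2$ with probability at least $1-2\delta$ on the unplanted target $\tau-b$. On target $\tau+b$, fairness requires $(1-R(\hat g))(\tau+b)\le\tau$. So there $R(\hat g)>b/2$ with probability at least $1-\delta$.

The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$~\cite[Lemma 2.6]{tsybakov}. By~\eqref{eq:chi}, the two sample laws have $\mathrm{KL}\le74nb^2\le\frac12\log(1/\delta)$. Hence $3\delta\ge\frac12\sqrt\delta$, which is false for $\delta\le1/100$.
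\end{proof}

\subsection{The minimax rate}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.} If $n=1$, returning $0$ suffices, so let $n\ge2$. Fix $t$ with $\|t\|_1\le B$ and $D(t)\le\rho$. Then
\[
\rho_s\le\rho+\sum_j|t_j|\sup_h|\hG_{S_j}(h)-\Gamma_{S_j}(h)|.
\]
By~\eqref{eq:vc} and Markov's inequality, with probability at least $1-2\delta/3$ both
\[
\rho_s\le\rho+CB\sqrt{d/N}\qquad\text{and}\qquad\sup_h|\hG_T(h)-\Gamma_T(h)|\le\epsilon:=C\sqrt{d/n}.
\]
Run the learner of Theorem~\ref{thm:learn} with failure probability $\delta/3$. Since $\log(2+r)\le1+r^2$, its price is at most $C(\rho_s+\sqrt{k/n})$. Also minimize $R$ to within $\gamma$ over $\{g:|\hG_T(g)|\le\tau-\epsilon\}$, if this set is nonempty. All its members have $\Delta_T\le\tau$, and it contains every $g$ with $\Delta_T(g)\le\tau-2\epsilon$. Returning whichever output has smaller $R$ achieves the smaller of the two prices.

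\emph{Lower bound.} Use the unplanted targets $y^v$ with $q=2$, $M=1$, $p\le d$ and $\gamma=b/2$. The class has $2^p+1$ members, so its VC dimension is at most $d$. The classifier with $x_j=v_j$ for all $j$ has $R=0$ and gap $\tau-b$. So price $b$ is impossible whenever Lemma~\ref{lem:guess} applies. In each case below $b\le c_0\sqrt{p/n}$, and the target sample contributes a factor at most $e^{p/300}$ to $1+\chi^2$. Note that $e^{2p/300}\le3^{p/18}$.
\begin{enumerate}
\item If $\rho>0$, take $p=d$ and $b=\min\{\rho/4,\,c_0\sqrt{d/n}\}$. Give the first source the constant array $\tau+3b$. With $t=(1,0,\dots,0)$ we have $D(t)\le4b\le\rho$. The sources do not depend on $v$.
\item Take $p=d$ and $b=c_0\min\{B\sqrt{d/N},\sqrt{d/n}\}$. Give the first source the array $y^v/B$, so that $D(t)=0$ for $t=(B,0,\dots,0)$. Under $Q$, give that source the array $y^0/B$. By~\eqref{eq:chi}, its sample contributes a further factor at most $e^{1200Nb^2/B^2}\le e^{p/300}$.
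\item If $k\ge2$, take $p=\min\{\lfloor k/2\rfloor,d\}$ and $b=c_0\sqrt{p/n}$. For $j\in[p]$ and $x\in\{1,2\}$, let source $(j,x)$ have the negative cells of a domain $y^v$ with $v_j=x$, conditioned on $J=j$. This list of sources is the same for every target. The target $y^v$ is the uniform mixture of the sources $(j,v_j)$, so $D(t)=0$ for some $t$ with $\|t\|_1=1$.

If $k=1$, use instead $p=q=M=1$, the source array $\frac12$, and the two targets $\tau\pm b$ with $b=c_0\sqrt{\log(100)/n}$. Here $D(t)=0$ for $t=2(\tau\pm b)\le1$. The testing argument at the end of the proof of Theorem~\ref{thm:lower} rules out price $b$.
\end{enumerate}
The price is thus at least $c\min\{z,\sqrt{d/n}\}$ for each $z\in\{\rho,\ B\sqrt{d/N},\ \sqrt{k/n}\}$. The largest of these three values of $z$ is at least a third of their sum, which completes the proof.
\end{proof}

\end{document}
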